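# A NEARLY LINEAR TIME SOLVER FOR OSEEN SYSTEMS ON ARBITRARY VOXEL DOMAINS AT BOUNDED CELL PÉCLET NUMBER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the KKT systems that arise when the Oseen equations, with the velocity prescribed on the walls, are discretized on a staggered grid in an arbitrary subset of an $n\times n$ or $n\times n\times n$ array of voxels. The wind may be any discretely divergence-free field, and the medium may exert any nonnegative isotropic drag. We give a randomized algorithm whose arithmetic cost, up to polylogarithmic factors, is the number of voxels times one plus the cell Péclet number. The bound does not depend on the shape of the domain, on the drag, or on the smoothness of the wind. At bounded cell Péclet number the work is therefore nearly linear, although the Reynolds number may be of order $n$. The main tool is a coarse model of Stokes flow that is valid in every geometry. It is an augmented Lagrangian block whose weight matrix is the pseudoinverse of a sparse graph Laplacian.

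**1. Introduction.** The Oseen equations describe an incompressible viscous fluid that is carried along by a known velocity field, the *wind*. They have to be solved in each Picard step for the Navier–Stokes equations, and in each step of the usual linearly implicit time integrators [10]. After discretization they take the KKT form

$$\mathcal K\begin{pmatrix}u\\ p\end{pmatrix}\equiv\begin{pmatrix}A+D+N&B\\ B^T&0\end{pmatrix}\begin{pmatrix}u\\ p\end{pmatrix}=\begin{pmatrix}f\\ g\end{pmatrix}. \tag{1.1}$$

We work with the staggered grid of Harlow and Welch [17]. Let $d\in\{2,3\}$ and $n=2^K$ with $K\ge1$. The fluid occupies an arbitrary set of cells $\Omega\subset\{0,\dots,n-1\}^d$, and $\sigma:\Omega\to[0,\infty)$ is an arbitrary drag. A *face* is a pair $(x,x+e_i)$ of neighboring cells of $\mathbb Z^d$, and it is *open* if both cells lie in $\Omega$. Pressures live on $\Omega$. Velocities live on the open faces and are extended by zero; $u_i(x)$ is the value on $(x,x+e_i)$. On open faces $(Bp)_i(x)=p(x+e_i)-p(x)$, so that $B^T=-\operatorname{div}$. The viscous block is defined by

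$$u^TAu=a(u):=\sum_{i,l}\|u_i(\cdot+e_l)-u_i\|^2+\sum_e\sigma_eu_e^2, \tag{1.2}$$

where $\sigma_e$ is the mean of $\sigma$ over the two cells of the face $e$.

The matrices $N$ and $D$ represent convection and stabilization. We assume that they only couple faces within a fixed distance of each other, and that for a given number $\mathrm{Pe}\ge1$,

$$N=-N^T,\qquad N^TN\preceq \mathrm{Pe}^2A,\qquad D=D^T,\qquad 0\preceq D\preceq \mathrm{Pe}\,A. \tag{1.3}$$

For central and upwind differences with a divergence-free wind, $\mathrm{Pe}$ is essentially one plus the cell Péclet number (Section 4.4). The Reynolds number can be as large as a constant times $n\,\mathrm{Pe}$.

Two things make (1.1) difficult. First, $N$ is not small relative to $A$. The norm of $A^{-1/2}NA^{-1/2}$ can be of order $n\,\mathrm{Pe}$, and the iteration bounds for preconditioning with the Stokes matrix [16] grow with it. Second, in a tortuous domain the Schur complement $S=B^TA^{-1}B$ is badly conditioned. Condition numbers above $10^5$ are reported for images of rock [21], and such domains have no natural coarse grids.

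Our aim is to remove both difficulties at once. We prove (Theorem 4.4) that under (1.3), with high probability, the system can be solved to relative accuracy $\varepsilon$ in the energy norm in

$$O\big(\mathrm{Pe}\;n^d\,\log^c(n\,\mathrm{Pe})\,\log(1/\varepsilon)\big) \tag{1.4}$$

arithmetic operations. The constants are the same for all domains, drags and winds. For comparison, nested dissection [13] needs order $n^{3(d-1)}$ operations.

The starting point is the report of Golub and Greif [15]. They propose two devices: to obtain a few unknowns from a reduced system, and to replace the (1,1) block by $A+BWB^T$. They identify the choice of $W$ and the approximation of the Schur complement as the hard steps. We combine the two devices. Our reduced unknowns are the fluxes through the faces of a coarse grid. We show that the Stokes problem reduced to them is spectrally equivalent, up to a local term and logarithmic factors, to a coarse block of the form $A+BWB^T$. Here $W^\dagger$ is the Laplacian of a network that accounts for all the pores the coarse grid cannot see. We then precondition each level by a coarser and more viscous one. Coarsening by a factor $r$ costs about $r$ iterations and reduces the size by $r^d$, so the recursion is cheap.

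There is an extensive literature on (1.1); see [10]. Augmented Lagrangian preconditioners combined with special multigrid methods show little dependence on the Reynolds number in experiments [2, 12]. The analysis in [3] assumes exact solves with the augmented block. For the *scalar* convection-diffusion equation there are robust multigrid results for model flows [20], and nearly linear solvers when the matrix is a directed Laplacian [7]. Modest extensions of the Laplacian structure can already be as hard as general linear systems [19]. For the Stokes problem, pressure preconditioners that contain a Laplacian have been studied for tight geometries [21], slender domains [22] and periodic arrays of pillars [25], and with a distance weight in [24]. To our knowledge, no bound like (1.4) has been published for general winds.

Several ingredients are borrowed. Adding viscosity on coarse grids is classical [5, 26]. So are recursive polynomial preconditioning [1, 23] and energy-minimizing interpolation [11]. Our test velocities are a variant of Bogovskii's formula [4], and we estimate them by a lattice version of the averaging lemma of kinetic theory [14]. Hardy inequalities with a capacitary length scale are studied in [6].

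We proceed as follows. Section 2 compares the Stokes problem with a resistor network. Section 3 constructs the coarse model and estimates its quality. Section 4 presents the multilevel preconditioner and proves (1.4). Section 5 contains concluding remarks.

**2. A network for the Schur complement.** Throughout, $C$ and $c$ denote positive constants that do not depend on $n$, $\Omega$, $\sigma$ or $\mathrm{Pe}$. We write $X\lesssim Y$ if $X\le CK^CY$, and $X\approx Y$ if this holds in both directions. The maximum norm of a point is $|x|$, and $\|\cdot\|$ is the Euclidean norm.

A *field* is a finitely supported function on the faces of $\mathbb Z^d$. It is *admissible* if it vanishes off the open faces. The first sum in (1.2) is written $\|\nabla u\|^2$. For a scalar function, $|\nabla h|^2(x)=\sum_{y\sim x}(h(y)-h(x))^2$. The *tube* $[x,z]$ is the set of cells within distance 1 of the segment from $x$ to $z$. It is connected and has at most $C(1+|x-z|)$ cells.

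**2.1. Motivation.** We need to decide where the fluid can move freely at a given scale. The distance to the wall is a poor guide, since a few solid voxels hardly obstruct a three-dimensional flow. We use scalar potentials instead.

Let $T=-\Delta+\sigma$ act on functions that vanish outside $\Omega$. For $0\le k\le K$, put $H=2^k$ and $\lambda=H^{-2}$, and define

$$h_k^*=1-\lambda(\lambda I+T)^{-1}\mathbf 1\quad\text{on }\Omega,\qquad h_k^*=1\quad\text{off }\Omega. \tag{2.1}$$

By the maximum principle, $0\le h_k^*<1$ on $\Omega$ and $h_k^*\le h_{k+1}^*$. The function $\mu=(\lambda-\Delta)h_k^*$ is nonnegative on $\mathbb Z^d$ and equals $\sigma(1-h_k^*)$ on $\Omega$. The algorithm uses any approximations $h_k$ with

$$n^{-2}\le h_k-h_k^*\le 2n^{-2},\qquad h_k\le h_{k+1}. \tag{2.2}$$

The second condition is enforced by taking running maxima.

Let $G$ be the Green's function of $\lambda-\Delta$ on $\mathbb Z^d$, so that $h_k^*=G*\mu$. We use two standard consequences of the heat kernel bounds and the Harnack inequality on $\mathbb Z^d$ [8]. Put $G_0(s)=1/(1+s)$ if $d=3$, and $G_0(s)=\log(2+H/(1+s))$ if $d=2$. Then for every $\rho\ge1$,

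$$\begin{aligned}&C_\rho^{-1}G_0(|z|)\le G(z)\le C_\rho G_0(|z|)&&\text{if }|z|\le\rho H,\\ &G(z')\le C_\rho G(z)&&\text{if }|z'|\ge H\text{ and }|z-z'|\le\rho H.\end{aligned} \tag{2.3}$$

LEMMA 2.1. *Let $h=h_k$, $x\in\mathbb Z^d$, $\rho\ge1$ and $\mathcal B=\{z:|z-x|\le\rho H\}$. Then*

(a) $\sum(H^{-2}h+|\nabla h|^2)\varphi^2\le C\,\varphi^TT\varphi$ *for every $\varphi$ supported in $\Omega$;*

(b) $\sum_{z\in\mathcal B}\max_{[x,z]}h\le C_\rho H^dh(x)$;

(c) $\sum_{\mathcal B}\big(H^{-2}h+|\nabla h|^2+\sigma\mathbf 1_{\{h\le1/2\}}\big)\le C_\rho H^{d-2}h(x)$.

*Proof.* We first take $h=h_k^*$.

(a) If $\chi$ is positive on $\Omega$ and zero outside, the ground state identity gives $\varphi^TT\varphi\ge\sum(T\chi/\chi)\varphi^2$. Apply this to $\chi=1-h$ and to $\chi=1-h^2$. Both are at most 1, and

$$T(1-h)=\lambda h,\qquad T(1-h^2)=2\lambda h^2+|\nabla h|^2+\sigma(1-h)^2 .$$

(b) Since $h=G*\mu$ with $\mu\ge0$, it suffices to prove the inequality for $G(\cdot-w)$ in place of $h$. Let $t=|w-x|$. If $t\ge(\rho+2)H$, the second line of (2.3) applies on every tube. If $t=0$, use the first line. Otherwise let $1\le s\le t$. The points $z$ whose tube comes within distance $s$ of $w$ lie in a cone of aperture $Cs/t$, so there are at most $C_\rho H^d(s/t)^{d-1}$ of them. The claim follows because, summing over powers of two,

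$$\sum_{s\le t}(s/t)^{d-1}G_0(s)\le CG_0(t).$$

(c) The first term is bounded by (b). By (2.3), $\mu(\mathcal B)\le C_\rho H^{d-2}h(x)$. This bounds the third term, because $\sigma\le2\mu$ where $h\le1/2$. Let $\theta$ equal 1 on $\mathcal B$ and its neighbors, and decay linearly to 0 over a distance $H$. Then

$$\|\nabla(\theta h)\|^2=\sum\theta^2h\,(-\Delta h)+\sum_{\text{faces }(y,y')}(\theta(y)-\theta(y'))^2h(y)h(y').$$

As $-\Delta h\le\mu$ and $h\le1$, the preceding bounds on a larger box control both sums.

Now replace $h_k^*$ by $h_k$. In (a) the additional terms are at most $Cn^{-2}\|\varphi\|^2\le C\|\nabla\varphi\|^2$. In (b) and (c) they are absorbed because $h_k(x)\ge n^{-2}$ and $H\le n$. □

**2.2. Moving fluid past obstacles.** We build velocities from flows along straight segments. A single such flow is rough, but averaging over directions gains half a derivative.

LEMMA 2.2. *There are fields $\Gamma_v$, $v\in\mathbb Z^d$, with the following properties. They satisfy $\operatorname{div}\Gamma_v=\delta_0-\delta_v$ and $\|\Gamma_v\|_1\le C|v|$, and $\Gamma_v$ vanishes on a face unless both its cells lie in $[0,v]$. For any finitely supported functions $\Theta_v$, $|v|\le2H$,*

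$$\Big\|\nabla\sum_v\Theta_v*\Gamma_v\Big\|^2\le CH^{d+1}\sum_v\sum_{t\ne0}\frac{\|\Theta_v(\cdot+t)-\Theta_v\|^2}{|t|^{d+1}} . \tag{2.4}$$

*Proof.* Fix a smooth function $\psi$ supported in $[-1,1]$, equal to 1 near 0, with $\psi(s)+\psi(s-1)=1$ on $[0,1]$. Define the smooth functions

$$\psi_i(X)=-\psi'(X_i)\mathbf 1_{[0,1]}(X_i)\prod_{l\ne i}\psi(X_l),$$

and put $\Gamma_{v,i}(x)=v_i\int_0^1\psi_i(sv-x)\,ds$.

The interpolant $\sum_xp(x)\prod_l\psi(X_l-x_l)$ has $i$th derivative $\sum_x(p(x+e_i)-p(x))\psi_i(X-x)$. Integrating along the segment gives $\langle\Gamma_v,\nabla p\rangle=p(v)-p(0)$, which is the formula for the divergence. The support and the $\ell^1$ bound are immediate.

For $\xi\in[-\pi,\pi]^d$, Poisson summation yields

$$|\hat\Gamma_{v,i}(\xi)|\le 2H\sum_{\zeta\in\xi+2\pi\mathbb Z^d}|\hat\psi_i(\zeta)|\min\big(1,2/|\zeta\cdot v|\big).$$

Sum the square of the minimum over $v$, beginning with the coordinate in which $\zeta$ is largest. The result is at most $CH^{d-1}(1+1/|\zeta|)\le CH^{d-1}/|\xi|$. Since $\hat\psi_i$ decays rapidly, Minkowski's inequality gives

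$$\sum_{|v|\le2H}|\hat\Gamma_v(\xi)|^2\le CH^{d+1}/|\xi|.$$

By Plancherel and Cauchy–Schwarz, the left side of (2.4) is at most $CH^{d+1}\sum_v\int|\xi||\hat\Theta_v|^2$. Finally, $|\xi|\le C\sum_{t\ne0}|t|^{-d-1}|e^{it\cdot\xi}-1|^2$. □

Let $C_0\ge1$ be the constant of Lemma 2.1(b) for $\rho=2$, and put

$$\eta_1=1/(16C_0),\qquad \eta=\eta_1/(2C_0).$$

A *cube of level $k$* is a dyadic subcube of the array with side $H=2^k$. It is *good* if $\min_Qh_k\le\eta$. For a good cube $Q$ define the probability vector

$$\phi_Q=\frac{w_k\mathbf 1_Q}{\sum_Qw_k},\qquad w_k=\min\big(1,(2-h_k/\eta_1)_+\big).$$

Since $1-w_k\le h_k/\eta_1$, Lemma 2.1(b) shows that the denominator is at least $H^d/2$. For a single cell, $\phi_x=\delta_x$.

LEMMA 2.3. *Let $Q$ be a good cube of level $k$. Let $Q'$ be a good cube that is either the parent of $Q$, or a cube of level $k$ sharing a side with $Q$. There is an admissible field $U$, supported within distance $CH$ of $Q$, such that*

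$$\operatorname{div}U=\phi_Q-\phi_{Q'},\qquad a(U)+H^{-2}\|U\|^2\lesssim H^{-d}.$$

*Proof.* Let $\chi=\theta h_k$. Here $\theta$ equals 1 on a box of side $CH$ that contains all tubes between points of $Q\cup Q'$, and it decays to 0 over a distance $H$. Lemma 2.1(c) gives $\|\nabla\chi\|^2\le CH^{d-2}$. Define the visibility

$$\omega(x,z)=\big(1-2\max_{[x,z]}\chi\big)_+ .$$

Both $\phi_Q$ and $\phi_{Q'}$ are supported where $h_k\le2\eta_1$. For $x$ in either support, Lemma 2.1(b) gives $\sum_{z\in Q}(1-\omega(x,z))\le H^d/4$. Hence, for $x$ and $y$ in these supports,

$$Z(x,y):=\sum_{z\in Q}\omega(x,z)\omega(y,z)\ge H^d/2 .$$

We send mass from $x$ to $y$ through points $z$ that are visible from both:

$$\begin{aligned}U&=\sum_{x,y,z}m(x,y,z)\big(\Gamma_{z-x}(\cdot-x)-\Gamma_{z-y}(\cdot-y)\big),\\ m(x,y,z)&=\phi_Q(x)\,\phi_{Q'}(y)\,\mathbf 1_Q(z)\,\frac{\omega(x,z)\omega(y,z)}{Z(x,y)} .\end{aligned}$$

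Then $\operatorname{div}U=\phi_Q-\phi_{Q'}$. Moreover, $U$ vanishes on every face that has a cell with $h_k\ge1/2$, so it is admissible.

Call a function $q$ *regular* if $|q|\le C$ and $\|q(\cdot+t)-q\|^2\le CH^{d-1}|t|$ for all $t$. Regularity is preserved by averages, by Lipschitz maps, and by products of boundedly many factors. The functions $\mathbf 1_Q$ and $\mathbf 1_{Q'}$ are regular.

To treat $\chi$, put $q_t=\chi(\cdot+t)-\chi$. We have

$$\|q_t\|\le C\min\big(|t|H^{d/2-1},H^{d/2}\big),\qquad \|\nabla q_t\|\le CH^{d/2-1}.$$

So $\chi$ is regular, and therefore so is $H^d\phi_Q$. The same argument applies to $H^d\phi_{Q'}$.

Next fix $v$ with $|v|\le CH$. The maximum of $q_t^2$ on the tube $[x,x+v]$ is at most $q_t(x)^2$ plus the total variation of $q_t^2$ in that tube. Summing over $x$,

$$\sum_x\max_{[x,x+v]}q_t^2\le\|q_t\|^2+CH\|q_t\|\|\nabla q_t\|\le CH^{d-1}|t| .$$

Thus $x\mapsto\omega(x,x+v)$ is regular.

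In the sum defining $Z$ we may restrict $z-x$ to $|z-x|\le2H$, and we may replace $Z$ by $\max(Z,H^d/2)$. Neither change affects $m$. It follows that for fixed $y-x$ and $z-x$, the function $H^{3d}m$ is regular in $x$. Collecting terms,

$$U=\sum_{|v|\le2H}\Theta_v*\Gamma_v,$$

where each $H^{2d}\Theta_v$ is regular and supported on $CH^d$ cells. By (2.4),

$$\|\nabla U\|^2\le CH^{d+1}H^dH^{-4d}\sum_{t\ne0}\frac{\min(H^{d-1}|t|,H^d)}{|t|^{d+1}}\le CH^{-d}\log(2H).$$

Also $|U|\le CH^{-2d}\sum_v\|\Gamma_v\|_1\le CH^{1-d}$. This bounds $H^{-2}\|U\|^2$. Together with Lemma 2.1(c), it also bounds the drag term of $a(U)$. □

**2.3. The network.** For $1\le k\le K$, the nodes of the network $\mathcal N_k$ are the cells of $\Omega$ (level 0) and the good cubes of levels $1,\dots,k$. There are three kinds of edges:

- each open face $e$, with resistance $1+\sigma_e$;
- each pair of good cubes of level $i\ge1$ that share a side, with resistance $2^{-di}$;
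- each good cube of level $0\le i<k$ and its parent, if the parent is good, with resistance $2^{-di}$.

The *energy* of a flow is the sum over the edges of resistance times squared current. Its *source* is the net outflow at each node.

LEMMA 2.4. *Suppose that a flow in $\mathcal N_k$ has energy $\mathcal E$ and a source $s$ supported on level 0. Then there is an admissible $z$ with $\operatorname{div}z=s$ and $a(z)+4^{-k}\|z\|^2\lesssim\mathcal E$.*

*Proof.* Associate with an open face its indicator, and with every other edge the field of Lemma 2.3. Let $z$ be the sum of these fields, weighted by the currents. Then $\operatorname{div}z=s$. The fields of one level have bounded overlap, so their sum satisfies the bound. There are at most $K+1$ levels. □

For the converse we need restrictions and cutoffs. Let $H=2^k$. A *coarse face* $\bar e$ is the common side of two cubes of level $k$, and $X_k$ is the space of functions on coarse faces. We regard these functions as fields on the coarse lattice, extended by zero. Note that $X_K=\{0\}$.

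Let $R_kz\in X_k$ consist of the means of $z$ over the coarse faces. For admissible $z$,

$$\sum_{x\in Q}\operatorname{div}z(x)=H^{d-1}(\operatorname{div}R_kz)(Q).$$

If $\bar e$ is normal to $e_i$ and lies in a box $\mathcal B$ of side comparable to $H$, the Poincaré inequality with a face mean reads

$$\sum_{\mathcal B}\big(z_i-(R_kz)_{\bar e}\big)^2\le CH^2\sum_{\mathcal B}|\nabla z_i|^2. \tag{2.5}$$

Summing over coarse faces gives the following bounds, the first for all fields and the other two for admissible fields:

$$H^{d-2}\|R_kz\|^2\le C\big(H^{-2}\|z\|^2+\|\nabla z\|^2\big), \tag{2.6}$$

$$H^{-2}\|z\|^2\le C\big(H^{d-2}\|R_kz\|^2+\|\nabla z\|^2\big), \tag{2.7}$$

$$H^{d-2}\|\nabla R_kz\|^2\le C\|\nabla z\|^2. \tag{2.8}$$

Put $c_0=1$. For $k\ge1$ and a face $e=(x,y)$, put

$$c_k(e)=\big(1-\max(h_k(x),h_k(y))/\eta\big)_+ .$$

These cutoffs decrease with $k$. Apply Lemma 2.1(a) to each component of an admissible $u$, viewed as a function of either cell of the face. With the product rule this gives

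$$a(c_ku)+H^{-2}\|(1-c_k)u\|^2\le Ca(u). \tag{2.9}$$

LEMMA 2.5. *For every admissible $u$ there is a flow in $\mathcal N_k$ of energy $\lesssim a(u)$. Its source is $\operatorname{div}u$ on level 0, $-H^{d-1}\operatorname{div}R_k(c_ku)$ on level $k$, and zero elsewhere.*

*Proof.* Let $0\le i<k$. Between two neighbors of level $i$, send the flux of $(c_i-c_{i+1})u$ through their common side. From a cube $Q$ of level $i$ to its parent, send $\sum_Q\operatorname{div}(c_{i+1}u)$. Since $h_i\le h_{i+1}$, nonzero currents occur only on edges of $\mathcal N_k$.

In total, $Q$ sends $\sum_Q\operatorname{div}(c_iu)$ to its neighbors and its parent. If $i\ge1$, it receives the same amount from its children. This gives the stated source.

The open faces contribute energy at most $Ca((1-c_1)u)$. The edges within level $i\ge1$ contribute $2^{i(d-2)}\|R_i(c_i-c_{i+1})u\|^2$. The edges from level $i$ to level $i+1$ contribute at most $\|\operatorname{div}(c_{i+1}u)\|^2$. Each of these is at most $Ca(u)$, by (2.6) and (2.9). □

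PROPOSITION 2.6. *Let $L$ be the Schur complement onto $\Omega$ of the Laplacian of $\mathcal N_K$. Then $S\approx L$ as quadratic forms.*

*Proof.* The minimum of $a(u)$ subject to $\operatorname{div}u=s$ is $s^TS^\dagger s$. The least energy of a flow with source $s$ is $s^TL^\dagger s$. By Lemmas 2.4 and 2.5 with $k=K$, the two problems are feasible for the same $s$, and their minima are comparable. □

**3. An augmented Lagrangian coarse model.** Let

$$\mathcal G=A^{-1}-A^{-1}BS^\dagger B^TA^{-1}$$

be the map from forces to Stokes velocities. Then $\Pi=\mathcal GA$ is the $A$-orthogonal projector onto $\ker(B^T)$. Fix $k\ge1$ and $H=2^k$. The matrix we wish to approximate is

$$M_k=R_k\mathcal GR_k^T+H^{2-d}I .$$

It is dense, and it depends on every pore of the domain. Its inverse is given by

$$\bar u^TM_k^{-1}\bar u=\min_{u\in\ker(B^T)}\Big(a(u)+H^{d-2}\|R_ku-\bar u\|^2\Big),\qquad\bar u\in X_k. \tag{3.1}$$

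**3.1. Choice of the weight matrix.** The good cubes of level $k$ form a voxel domain $\Omega_k$ in an array of side $n/H$. Define the coarse drag $\sigma_k(Q)=\min_Qh_k$. Let $A_k$ and $B_k$ be the matrices of Section 1 for the pair $(\Omega_k,\sigma_k)$. Split $\bar u\in X_k$ as $\bar u^\circ+\bar u^\bullet$, where $\bar u^\circ$ is the part on the open faces of $\Omega_k$.

Take the Schur complement of the Laplacian of $\mathcal N_k$ onto level $k$, and divide it by $H^d$. Let $L_k$ be any graph Laplacian within a factor 2 of this matrix; in Section 4 it will be a sparse one. The edges within level $k$ show that $L_k\succeq\frac12B_k^TB_k$. With the weight matrix $W=L_k^\dagger$, define

$$E_k=H^{d-2}\begin{pmatrix}A_k+B_kL_k^\dagger B_k^T&0\\0&I\end{pmatrix}, \tag{3.2}$$

where the blocks correspond to $\bar u^\circ$ and $\bar u^\bullet$. We write $E_k(\bar u)=\bar u^TE_k\bar u$.

Three facts will be used. First, $B_kL_k^\dagger B_k^T\preceq2I$ and $\sigma_k\le3$, so

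$$E_k\preceq CH^{d-2}I. \tag{3.3}$$

Second, the augmentation term of $E_k(\bar u)$ is within a factor 2 of the least energy of a flow in $\mathcal N_k$ whose only source is $H^{d-1}\operatorname{div}\bar u^\circ$, on level $k$.

Third, $\sigma_k>\eta$ on cubes that are not good. The remaining terms of $E_k(\bar u)$ are therefore within a constant factor of

$$b(\bar u)=H^{d-2}\Big(\|\nabla\bar u\|^2+\sum_{\bar e}\sigma_{k,\bar e}\,\bar u_{\bar e}^2\Big),$$

where the sum is over all coarse faces and $\sigma_{k,\bar e}$ is the mean over the two cubes.

To interpolate, let $v$ be the componentwise multilinear interpolant of $\bar u$ from the centers of the coarse faces, and put $P_k\bar u=c_kv$. This field is admissible, but it need not be divergence-free.

**3.2. Estimates of the condition number.** We begin with the transfer operators.

LEMMA 3.1. *For admissible $u$ and for $\bar u\in X_k$,*

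$$b(R_ku)\le Ca(u), \tag{3.4}$$

$$a(P_k\bar u)+H^{d-2}\|R_kP_k\bar u-\bar u\|^2\le Cb(\bar u). \tag{3.5}$$

*Proof.* The gradient term of (3.4) is bounded by (2.8). Let $\bar e$ be a side of $Q$ normal to $e_i$, and apply (2.5) with $\mathcal B\supset Q$. Since $\sigma_k(Q)\le h_k$ on $Q$,

$$H^{d-2}\sigma_k(Q)(R_ku)_{\bar e}^2\le 2H^{-2}\sum_Qh_ku_i^2+C\sum_{\mathcal B}|\nabla u_i|^2 .$$

Summing and using Lemma 2.1(a) proves (3.4).

The interpolant $v$ is a local convex combination of values of $\bar u$, and it satisfies

$$\|\nabla v\|^2+H^{d-2}\|R_kv-\bar u\|^2\le CH^{d-2}\|\nabla\bar u\|^2.$$

Apply Lemma 2.1(c) at the point of each cube where $h_k$ is smallest. This gives

$$\sum_e\big(|\nabla c_k|^2+H^{-2}(1-c_k)^2+\sigma_ec_k^2\big)v_e^2\le Cb(\bar u).$$

Hence $a(c_kv)\le Cb(\bar u)$, and $z=(1-c_k)v$ satisfies $H^{-2}\|z\|^2+\|\nabla z\|^2\le Cb(\bar u)$. Applying (2.6) to $z$ completes the proof of (3.5). □

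THEOREM 3.2. *There is a number $1\le\Lambda\le CK^C$, depending only on $n$, such that for all $\Omega$, $\sigma$ and $k\ge1$,*

$$\Lambda^{-1}M_k\preceq E_k^{-1}\preceq\Lambda M_k .$$

*Proof.* We compare $E_k(\bar u)$ with (3.1).

Let $u\in\ker(B^T)$ and $\bar v=R_k(c_ku)$. The field $\bar v$ is supported on the open faces of $\Omega_k$. Since $\operatorname{div}u=0$, the flow of Lemma 2.5 bounds the augmentation term of $E_k(\bar v)$. The other terms are bounded by (3.4) and (2.9). Thus $E_k(\bar v)\lesssim a(u)$. By (2.6) and (2.9) we also have $H^{d-2}\|R_ku-\bar v\|^2\le Ca(u)$. Now (3.3) gives, for every $\bar u$,

$$E_k(\bar u)\le2E_k(\bar v)+CH^{d-2}\|\bar u-\bar v\|^2\lesssim a(u)+H^{d-2}\|R_ku-\bar u\|^2 .$$

Conversely, given $\bar u$, put $w=P_k\bar u$ and $\bar w=R_k(c_kw)$. By (3.5), (2.6) and (2.9),

$$a(w)+H^{d-2}\|R_kw-\bar u\|^2+H^{d-2}\|\bar w-\bar u\|^2\le CE_k(\bar u).$$

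Hence $E_k(\bar w)\le CE_k(\bar u)$ by (3.3). So there is a flow of energy at most $CE_k(\bar u)$ whose only source is $H^{d-1}\operatorname{div}\bar w$, on level $k$.

Add to it the flow that Lemma 2.5 associates with $w$. The sources on level $k$ cancel, and only $\operatorname{div}w$ remains. Lemma 2.4 yields an admissible $z$ with

$$\operatorname{div}z=\operatorname{div}w,\qquad a(z)+H^{-2}\|z\|^2\lesssim E_k(\bar u).$$

Then $u=w-z$ lies in $\ker(B^T)$. By (2.6), it satisfies $a(u)+H^{d-2}\|R_ku-\bar u\|^2\lesssim E_k(\bar u)$. □

**4. A class of viscosity-dependent preconditioners.** We now return to the nonsymmetric problem.

**4.1. The cost of the symmetric problems.** We rely on two results about a graph Laplacian with $m$ edges and arbitrary positive weights. Each procedure takes $m\,\mathrm{polylog}(m/\vartheta)$ operations and fails with probability at most $\vartheta$.

- One can compute a sparse Cholesky factorization of a matrix that is spectrally within a factor 2 of the Laplacian [18]. By adding a ground node, this covers symmetric diagonally dominant M-matrices.
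- Given $t$ nodes, one can compute a Laplacian on them with $t\,\mathrm{polylog}(m/\vartheta)$ edges that is spectrally within a factor 2 of the Schur complement [9].

Velocities, pressures and coarse fields carry the norms of $A$, $S$ and $E_k$, and right-hand sides carry the dual norms. We say that a linear map *has cost $m$* if, for every $0<\delta<1/2$, some linear map within $\delta$ of it can be applied in $m\,\mathrm{polylog}(n\mathrm{Pe}/\delta)$ operations. All maps below have norms bounded by a fixed power of $n\mathrm{Pe}$. Hence sums and products of boundedly many maps of cost $m$ have cost $m$.

Suppose that $F$ and $Y$ have cost $m$ and that $\|I-YF\|\le1-1/t$, with $t$ at most a fixed power of $n\mathrm{Pe}$. Then $F^{-1}$ has cost $tm$. Indeed, the inequality holds with $2t$ in place of $t$ for sufficiently accurate approximations of $F$ and $Y$, and we can run Richardson's iteration with those. In particular, a positive definite matrix of cost $m$ has an inverse of cost $m$ if it has a preconditioner of cost $m$ with polylogarithmic condition number. Semidefinite matrices are treated modulo their kernels, which here are spanned by indicators of connected components.

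Define the coarse convection matrix $N_k=P_k^TNP_k$. It is skew-symmetric and has a bounded number of nonzeros per row.

LEMMA 4.1. *After a setup of $n^d\,\mathrm{polylog}(n)$ operations, the following hold with probability at least $1-n^{-d}$. The maps $A^{-1}$, $S^\dagger$, $\Pi$ and $\Pi^T$ have cost $n^d$. For $1\le k<K$, the maps $E_k$, $E_k^{-1}$ and $N_k$ have cost $(n/2^k)^d$.*

*Proof.* The matrices $A$ and $\lambda I+T$ are diagonally dominant M-matrices. The function $1-h_k^*$ has squared $(\lambda I+T)$-norm at most $\lambda n^d$. A relative error $\delta$ in that norm therefore gives a pointwise error of at most $\delta n^{d/2}$. Thus (2.2) can be met by solving accurately and adding $\frac32n^{-2}$.

The networks have $O(n^d)$ edges. By Proposition 2.6, a solve on $\mathcal N_K$ is a preconditioner for $S$. This covers $S^\dagger$, $\Pi$ and $\Pi^T$.

Each $N_k$ is assembled in $O(n^d)$ operations. We take $L_k$ from the second procedure above, so it has $(n/2^k)^d\,\mathrm{polylog}(n)$ edges. This gives the cost of $E_k$.

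Put $S_k=B_k^TA_k^{-1}B_k$. Since $\ker(L_k)\subset\ker(B_k)$, the Sherman–Morrison–Woodbury formula gives

$$(A_k+B_kL_k^\dagger B_k^T)^{-1}=A_k^{-1}-A_k^{-1}B_k(S_k+L_k)^\dagger B_k^TA_k^{-1}.$$

Apply Proposition 2.6 to the coarse pair $(\Omega_k,\sigma_k)$, and add the edges of $L_k$ to its network. The result is a preconditioner for $S_k+L_k$ of the required size. □

**4.2. A two-level method.** The next lemma places no restriction on the size of the skew-symmetric parts. Only their mismatch matters.

LEMMA 4.2. *Let $F=E+J$ and $F'=E'+J'$ act on spaces $X$ and $X'$, with $E,E'$ symmetric positive definite and $J,J'$ skew-symmetric. Let $R:X\to X'$ be onto, and put $M=RE^{-1}R^T$. Suppose that for some $\kappa\ge1$ and some matrix $Y'$,*

$$M^{-1}\preceq E'\preceq\kappa M^{-1}, \tag{4.1}$$

$$|y^T(J-R^TJ'R)x|\le\frac{\|x\|_E\|y\|_E}{4\kappa}\quad\text{for all }x,y, \tag{4.2}$$

$$\|I-Y'F'\|_{E'}\le\frac1{8\kappa}. \tag{4.3}$$

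*Put $\mathcal P=E^{-1}R^TM^{-1}$ and $Y=E^{-1}+\mathcal P(Y'-M)\mathcal P^T$. Then*

$$\|I-YF\|_{\hat E}\le1-\frac1{2\kappa}$$

*for a matrix $\hat E$ with $E\preceq\hat E\preceq\kappa E$.*

*Proof.* The decomposition $X=\ker(R)\oplus\operatorname{range}(\mathcal P)$ is $E$-orthogonal. In the coordinates $Rx$, the form $E$ on the second summand is $M^{-1}$. Put

$$\hat E=E+R^T(E'-M^{-1})R,\qquad\hat F=\hat E+R^TJ'R .$$

Then $E\preceq\hat E\preceq\kappa E$. The matrix $\hat F$ is block diagonal, with blocks $E|_{\ker(R)}$ and $F'$. The matrix $Y$ inverts the first block and applies $Y'$ to the second. Therefore $\|I-Y\hat F\|_{\hat E}\le1/(8\kappa)$.

The symmetric part of $\hat F$ is $\hat E$, so $\|\hat F^{-1}q\|_{\hat E}\le\|q\|_{\hat E^{-1}}$ for every $q$. Moreover,

$$\hat F-F=(\hat E-E)+(R^TJ'R-J),\qquad 0\preceq\hat E-E\preceq(1-1/\kappa)\hat E .$$

With (4.2) this gives $\|I-\hat F^{-1}F\|_{\hat E}\le1-3/(4\kappa)$. The result follows from

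$$I-YF=(I-\hat F^{-1}F)+(I-Y\hat F)\hat F^{-1}F. \qquad\square$$

**4.3. Convergence.** Let $r\ge2$ be a power of two, to be chosen below. We use the scales $H=r,r^2,\dots$, with the last one truncated to $H=n$. The level at scale $H=2^k$ consists of the space $X_k$ and the matrices $E_k$, $P_k$ and $N_k$. At the last level the space is $\{0\}$.

A prime denotes the next coarser level. The restriction $R:X_k\to X_{k'}$ averages over coarse faces, so that

$$R_{k'}=RR_k,\qquad RR^T=(H/H')^{d-1}I. \tag{4.4}$$

In front of these levels we place a level 0, of scale 1. Its space consists of the pairs $(u,e)$, with $u$ admissible and $e$ in the first coarse space $X_{k'}$. We put

$$E_0=\operatorname{diag}(A,H'^{\,d-2}I),\quad P_0(u,e)=\Pi u,\quad N_0=P_0^TNP_0,\quad R(u,e)=R_{k'}\Pi u+e .$$

LEMMA 4.3. *For any two consecutive levels,*

$$\Lambda^{-2}E_{k'}\preceq(RE_k^{-1}R^T)^{-1}\preceq r\Lambda^2E_{k'}, \tag{4.5}$$

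$$|y^T(N_k-R^TN_{k'}R)x|\lesssim \mathrm{Pe}\,H'\,\|x\|_{E_k}\|y\|_{E_k}. \tag{4.6}$$

*The constants do not depend on $r$.*

*Proof.* At level 0 we have $RE_0^{-1}R^T=M_{k'}$. At the other levels, (4.4) gives

$$RM_kR^T=R_{k'}\mathcal GR_{k'}^T+(H/H')\,H'^{\,2-d}I,$$

which lies between $M_{k'}/r$ and $M_{k'}$. In both cases (4.5) follows from Theorem 3.2.

Put $u=P_kx$ and $u'=P_{k'}Rx$. We claim that both fields satisfy

$$a(z)+H'^{\,d-2}\|R_{k'}z-Rx\|^2\lesssim\|x\|_{E_k}^2\qquad(z=u,\ u').$$

For $u'$ this follows from (3.5), since $\|Rx\|_{E_{k'}}\le\Lambda\|x\|_{E_k}$ by (4.5). For $u$ at level 0 it holds by definition. For $u$ at the other levels it follows from (3.5), since $H'^{\,d-2}\|Re\|^2\le H^{d-2}\|e\|^2$ by (4.4).

Now (2.7) gives $\|u-u'\|\lesssim H'\|x\|_{E_k}$. Define $v$ and $v'$ from $y$ in the same way. By skew-symmetry,

$$v^TNu-v'^TNu'=(v-v')^TNu-(u-u')^TNv' .$$

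Finally, (1.3) gives $\|Nu\|\le\mathrm{Pe}\,\|u\|_A$ and $\|Nv'\|\le\mathrm{Pe}\,\|v'\|_A$. □

We can now state the main result.

THEOREM 4.4. *Let $d\in\{2,3\}$, let $\Omega\subset\{0,\dots,n-1\}^d$ and $\sigma\ge0$ be arbitrary, and let $D$ and $N$ have bounded stencils and satisfy (1.3). Let $g\in\operatorname{range}(B^T)$ and $0<\varepsilon<1/2$. A randomized algorithm computes, with probability at least $1-n^{-d}$, a pair $(\tilde u,\tilde p)$ such that*

$$\|\tilde u-u\|_A+\|\tilde p-p\|_S\le\varepsilon\big(\|u\|_A+\|p\|_S\big),$$

*where $(u,p)$ solves (1.1). The number of arithmetic operations is bounded by (1.4), with constants that depend only on the width of the stencils.*

*Proof.* *Choice of the viscosities.* Put $\kappa=r\Lambda^4$. Give level 0 a viscosity $\nu_0$, and multiply the viscosity by $r\Lambda^2$ from each level to the next. A level with viscosity $\nu$ has the matrix

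$$F_k=\nu E_k+N_k .$$

By (4.5), consecutive matrices satisfy (4.1). After $\ell$ coarsenings we have $\nu\ge r^\ell\nu_0$ and $H'\le r^{\ell+1}$. By (4.6), condition (4.2) therefore holds on every level if

$$\nu_0=CK^C\,r\kappa\,\mathrm{Pe}$$

with $C$ sufficiently large. In particular, we may assume $\nu_0\ge1+\mathrm{Pe}$.

*The recursion.* We construct linear solvers $Y_k$ with

$$\|I-Y_kF_k\|_{E_k}\le1/(8\kappa), \tag{4.7}$$

starting from the last level, where there is nothing to solve. Given $Y_{k'}$, form $Y$ as in Lemma 4.2. Define $Y_kq=x_t$, where $x_0=0$ and

$$x_{j+1}=x_j+Y(q-F_kx_j),\qquad j=0,\dots,t-1 .$$

Each step calls $Y_{k'}$ once. It also applies, a bounded number of times, the maps $F_k$, $E_k^{-1}$, $R$, $R^T$ and $(RE_k^{-1}R^T)^{-1}$. By Lemma 4.1, all of these have cost $(n/2^k)^d$ when $r$ is polylogarithmic. For the last one we use multiplication by $E_{k'}$ as a preconditioner, as (4.5) allows.

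We apply these auxiliary maps with errors below a sufficiently high negative power of $n\mathrm{Pe}$. Then the contraction factor remains at most $1-1/(4\kappa)$, and the limit of the iteration has relative error at most $1/(16\kappa)$. Passing from the $\hat E$-norm to the $E_k$-norm costs a factor $\sqrt\kappa$. Thus $t=\lceil C\kappa\log(2\kappa)\rceil$ steps give (4.7). Since (4.7) is restored on each level, errors do not accumulate from level to level.

*The work.* Choose $r$ to be the least power of two above $C\Lambda^5$, with $C$ large. Then $r$ is polylogarithmic in $n$ and $\kappa\le r^{9/5}$, so $t\le r^d/2$. One application of $Y_0$ performs $t^{\ell+1}$ steps on the $\ell$th level. Up to polylogarithmic factors, its work is

$$\sum_{\ell\ge0}t^{\ell+1}\,\frac{n^d}{r^{d\ell}}\le 2t\,n^d .$$

Hence $F_0^{-1}$ has cost $n^d$. So does the inverse of its leading block $\nu_0A+\Pi^TN\Pi$.

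*Removing the added viscosity.* Put $F_\Pi=A+\Pi^T(D+N)\Pi$. The difference between the leading block and $F_\Pi$ is $(\nu_0-1)A-\Pi^TD\Pi$, which lies between $0$ and $(\nu_0-1)A$. Therefore

$$\|I-(\nu_0A+\Pi^TN\Pi)^{-1}F_\Pi\|_A\le1-1/\nu_0 .$$

Since $\nu_0\lesssim\mathrm{Pe}$, the map $F_\Pi^{-1}$ has cost $\mathrm{Pe}\,n^d$.

*The KKT system.* Let $F=A+D+N$. For any $q$, the vector $w=F_\Pi^{-1}\Pi^Tq$ lies in $\ker(B^T)$ and satisfies $\Pi^T(Fw-q)=0$. So the solution of (1.1), with the pressure taken modulo $\ker(B)$, is

$$u_0=A^{-1}BS^\dagger g,\qquad u=u_0+F_\Pi^{-1}\Pi^T(f-Fu_0),\qquad p=S^\dagger B^TA^{-1}(f-Fu).$$

Thus $\mathcal K^{-1}$ has cost $\mathrm{Pe}\,n^d$. The norm of $\mathcal K$ is at most $Cn\mathrm{Pe}$. An approximation of $\mathcal K^{-1}$ with error $c/(n\mathrm{Pe})$ therefore halves the error in each step of iterative refinement, and $O(\log(1/\varepsilon))$ steps suffice. □

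**4.4. Example.** Let $\mathbf b$ be the wind on the faces, multiplied by the voxel size and divided by the viscosity. Assume that $\operatorname{div}\mathbf b=0$ in every fluid cell. The wind may be nonzero on inflow and outflow faces. The cell Péclet number is $\|\mathbf b\|_\infty$.

For the $i$th velocity component put $\beta_l(x)=\frac12(\mathbf b_l(x)+\mathbf b_l(x+e_i))$. Central differences give

$$(Nu)_i(x)=\frac12\sum_l\Big(\beta_l(x)\,u_i(x+e_l)-\beta_l(x-e_l)\,u_i(x-e_l)\Big).$$

This matrix is skew-symmetric. The coefficients in each stencil sum to $\frac14(\operatorname{div}\mathbf b(x)+\operatorname{div}\mathbf b(x+e_i))=0$. We may therefore subtract $u_i(x)$ from each value, and Cauchy–Schwarz gives

$$\|Nu\|\le\sqrt d\,\|\mathbf b\|_\infty\|\nabla u\|.$$

First order upwinding adds a symmetric matrix between $0$ and $\frac12\|\mathbf b\|_\infty A$. Treating the walls by reflection adds one between $0$ and $A$. Thus (1.3) holds with $\mathrm{Pe}=1+2\|\mathbf b\|_\infty$.

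Nonzero boundary velocities affect only $f$ and $g$. An implicit time step adds a constant to $\sigma$, so the bound (1.4) is also independent of the step size.

**5. Conclusions.** We have shown that, at bounded cell Péclet number, the discrete Oseen equations can be solved in nearly linear time on any voxel domain in two or three dimensions. The geometry enters the coarse problems through a scalar drag and through the weight matrix of an augmented Lagrangian block. Convection is handled by raising the viscosity from level to level.

The result has clear limits. The work grows linearly with the cell Péclet number, and it is measured by the size of the whole array rather than by the number of fluid cells. We treat Dirichlet conditions only. The Newton linearization, whose symmetric part can be indefinite, is not covered. We count exact arithmetic operations, have not optimized the constants or the powers of the logarithm, and report no numerical experiments. Whether the same hierarchy performs well with a small coarsening ratio remains to be tested.
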